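# Synthetic Design without a Unique Balancing Experiment: Exact Algorithms and Sharp Noise Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the treated units and weights of a synthetic control experiment on $N$ units is NP-hard. Lu, Li, Ying and Blanchet showed that a generalized power method finds the optimal design under a linear factor model, provided that exactly one experiment balances the factors, the noise is small and the panel is long. We remove the uniqueness assumption and determine how small the noise must be. Suppose that the balancing weights span a space of dimension $k$, and let $\rho$ be a normalized noise level. A branching power method finds the exact optimum in time $N^{O(k)}2^{O(\rho N)}$, and in time $N^{O(1)}2^{O(\rho^2N)}$ when $k=1$. Both noise exponents are optimal under the randomized Exponential Time Hypothesis. We also give a noisy power method whose probability of reaching the global optimum has an explicit lower bound on every data set. For Gaussian loadings, this yields a global guarantee with no realizability assumption.

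## 1 Introduction

Many experiments are run on a few large units, such as states or markets, and a random assignment can then leave the two arms far from comparable. Synthetic design uses pre-treatment outcomes to select the assignment and the weights together (Doudchenko et al., 2021; Abadie and Zhao, 2021). The resulting problem is NP-hard, so we ask: *for which factor models can the optimal experiment be computed efficiently?*

Lu, Li, Ying and Blanchet (2022) gave the first answer. They reduced the problem to phase synchronization and proposed Synthetic Principal Component Design (SPCD), a generalized power method started from an eigenvector. Their main theorem gives global convergence of a normalized variant under three conditions:

- a *unique* signed weight vector balances the factors, and its entries lie between $\epsilon$ and $1/\epsilon$ in absolute value;
- the noise is small enough;
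- the number $T$ of periods is a large enough polynomial, of order at least $N^2$ under their regularity assumptions.

Uniqueness makes the iteration matrix nearly rank one, which is what their proof uses. For loadings in general position, it holds only when there are exactly $N-2$ factors besides the time effect. With one factor fewer, there is a continuum of balancing experiments and an algorithm must choose among them. With one factor more, there is none. This paper gives global guarantees in both situations.

**Paper organization.** Section 2 formulates the problem. Section 3 presents two algorithms, the main theorem and matching lower bounds. Section 4 treats the Gaussian model used in the simulations of Lu et al. Section 5 concludes. All proofs are in the appendix.

### 1.1 Related Work

**Synthetic Design.** Doudchenko et al. (2021) and Abadie and Zhao (2021) formulate the design as a mixed-integer or quadratically constrained program. To our knowledge, the theorem of Lu et al. is the only earlier polynomial-time global guarantee for it under a factor model.

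**Phase Synchronization.** Global results for synchronization assume one dominant signal and certify optimality through a semidefinite relaxation (Bandeira et al., 2017; Boumal, 2016; Zhong and Boumal, 2018; McRae, 2025). Our arguments do not use such a certificate.

**Low-Rank Quadratic Maximization.** A positive semidefinite form of fixed rank can be maximized over the cube in polynomial time (Ferrez et al., 2005), and the problem is W[1]-hard in the rank (Das et al., 2026). For nearly low-rank matrices, Stevens et al. (2026) and Soltanalian and Mousavi (2026) prove approximation bounds. Our matrix has rank $N-1$, and we find its exact maximizer.

**Techniques.** Enumerating a leading eigenspace follows Kolla (2011) and Arora et al. (2015). Separating clear variables from undecided ones appears in Karpinski and Schudy (2009). Our change of measure is of the kind used for stochastic localization and diffusion samplers (El Alaoui et al., 2022; Chen et al., 2023). Bounding a success probability by the local structure of a solution is in the spirit of Paturi et al. (1997).

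### 1.2 Main Contributions

- We prove global optimality without uniqueness, without an upper bound on the balancing weights, and with a number of periods linear in $N$ (Theorem 1).
- We locate the noise threshold for polynomial time. It has order $\sqrt{\log N/N}$ with a unique balancing experiment, and order $\log N/N$ for each fixed $k\ge2$ (Theorem 2).
- We bound the success probability of a noisy power method on arbitrary data (Theorem 3). For Gaussian loadings, this removes realizability altogether (Theorem 4).

## 2 Mathematical Formulations

**Problem setup.** We observe pre-treatment outcomes $Y\in\mathbb R^{N\times T}$, with $N\ge3$ and noise variance $\sigma>0$. A design consists of assignments $D_i=\pm1$ and weights $w_i\ge0$ that sum to one in each arm.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\dagger$ denotes the pseudoinverse. We set $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive absolute constants.

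### 2.1 Synthetic Design

With $W_i=D_iw_i$, the design problem of Lu et al. is
$$
\min\{W^\top QW:\ \mathbf 1^\top W=0,\ \|W\|_1=2\},\qquad Q=\tfrac1TYY^\top+\sigma I. \tag{1}
$$
Let $P$ be the orthogonal projector onto $\mathbf 1^\perp$, and set
$$
K=(PQP)^\dagger,\qquad \mathrm{OPT}=\max_{y\in\{\pm1\}^N}y^\top Ky. \tag{2}
$$
Lu et al. enforce $\mathbf 1^\top W=0$ by a penalty, and $K$ is the limit of their iteration matrix as the penalty grows. Note that $\|K\|\le1/\sigma$ and $K_{ii}>0$.

Throughout, $y^*$ is a maximizer of (2) and $h=Ky^*$. The vector $y^*_S$ agrees with $y^*$ on $S$ and vanishes elsewhere.

**Lemma 1.** *The vector $2h/\mathrm{OPT}$ solves (1). Moreover, $y_i^*h_i=|h_i|\ge K_{ii}$ for all $i$, and*
$$
(y^*_S)^\top Ky^*_S\le\sum_{i\in S}|h_i|\qquad\text{for all }S\subseteq[N]. \tag{3}
$$

The equivalence of (1) and (2) is due to Lu et al. Inequality (3) is elementary; see also Soltanalian and Mousavi (2026, Theorem 3.2). We use it to show that an optimal design has few small weights.

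## 3 Algorithm description

### 3.1 Generalized Power Methods

SPCD starts from the signs of the leading eigenvector of $K$ and repeats $y\leftarrow\operatorname{sgn}((K+\beta I)y)$, with $\beta\ge0$. Our first algorithm searches a leading eigenspace instead. It also branches on units whose sign the iteration leaves in doubt.

> **Algorithm 1 (Branching SPCD).**
>
> *Input:* integers $k,m$, and a number $\lambda>0$ that is at least the $(k+1)$-st largest eigenvalue of $K$.
>
> Write $K=K_0+K_1$, where $K_0$ consists of the $k$ leading spectral terms. Let $\ell=\lceil\log_4N\rceil$. Take a grid in the range of $K_0$ that comes within distance $\lambda$ of every point of that range with norm at most $\sqrt N\|K\|$.
>
> For each grid point $f$ and each string in $\{\pm1\}^{2m}$:
>
> 1. Set $z=\operatorname{sgn}(f)$. Repeat $\ell$ times: $z\leftarrow\operatorname{sgn}(f+K_1z)$.
> 2. Starting with no unit frozen, repeat $\ell+1$ times: compute $g=f+K_1z$ and update each unfrozen unit $i$. If $|g_i|>6\lambda$, set $z_i=\operatorname{sgn}(g_i)$. Otherwise set $z_i$ to the next symbol of the string and freeze $i$. Discard the run if the string runs out.
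>
> Return the final $z$ with the largest value of $z^\top Kz$.

**Noisy Variant.** The second algorithm accumulates the power iterates and adds Gaussian noise. It has no tuning parameters.

> **Algorithm 2 (Noisy SPCD).**
>
> Set $\tau^2=N\|K\|$, $n=\lceil4\tau^2\log N/\min_iK_{ii}\rceil$ and $x^0=0$. With independent $g^t\sim\mathcal N(0,I)$, iterate
> $$y^t=\operatorname{sgn}(K^{1/2}x^t),\qquad x^{t+1}=x^t+K^{1/2}y^t+\tau g^t.$$
> Return $y^n$.

In both cases Lemma 1 supplies the weights. Running times count arithmetic operations once $K$ and its eigendecomposition have been computed.

### 3.2 Global Guarantee

**Assumption 1 (Linear Factor Model).** $Y_{it}=\delta_t+\theta_t^\top\mu_i+e_{it}$, where $\theta_t,\mu_i\in\mathbb R^L$. The entries of $E=(e_{it})$ are i.i.d. $\mathcal N(0,\sigma)$ and independent of all other terms.

In this section we condition on the factors and loadings, so trends and serial dependence are allowed. Write $PY=M+PE$ and $\Sigma=MM^\top/T$. Let $\gamma_1\le\dots\le\gamma_{N-1}$ be the eigenvalues of $\Sigma$ on $\mathbf 1^\perp$.

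**Assumption 2 (Realizability without Uniqueness).** Some $v\in\mathbb R^N$ satisfies
$$\mathbf 1^\top v=0,\qquad \sum_iv_i\mu_i=0,\qquad \|v\|^2=N,\qquad \min_i|v_i|\ge\epsilon>0.$$

This forces $\gamma_1=0$ and $\epsilon\le1$. For each $k$ with $\gamma_{k+1}>0$, define the noise level
$$
\rho_k=\frac{\sigma}{\epsilon^2\gamma_{k+1}}.
$$
One may take $k$ to be the dimension of $\ker\Sigma\cap\mathbf 1^\perp$, or any larger integer up to $N-2$. The setting of Lu et al. is $k=1$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 with the parameters of Appendix C.4, which depend only on $N,k,\sigma,\epsilon$ and $\gamma_{k+1}$.*

*(a) Let $\gamma_{k+1}>0$. With probability at least $1-2e^{-T/7}$, the algorithm returns a global optimum in time*
$$(N/\epsilon)^{Ck}\,2^{C\rho_kN}.$$

*(b) Let $\gamma_2>0$. With probability at least $1-Ce^{-c\sqrt N}$, it returns a global optimum in time*
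$$(N/\epsilon)^{C}\,2^{C\rho_1^2N}.$$

*(c) Let $\gamma_2>0$, $\|v\|_\infty\le1/\epsilon$, $T\ge N^2$ and $\sigma\|\Sigma^\dagger\|_\infty\le c\epsilon^2$. With probability at least $1-Ce^{-c\sqrt N}$, the only optimal assignments are $\pm\operatorname{sgn}(v)$, and the spectral initialization of SPCD is one of them.*

**Remark 1.** Part (c) is the regime of Lu et al., written for the centered panel. Optima are fixed points of SPCD by Lemma 1. So in this regime unnormalized SPCD is optimal from the start for every $\epsilon>0$, whereas their proof for it needs $\epsilon>\sqrt3-1$. Their appendix states the noise condition with $\epsilon$ in place of $\epsilon^2$. This affects only constants for fixed $\epsilon$, and Theorem 2(c) shows that $\epsilon^2$ is the correct power.

**Remark 2.** Parts (a) and (b) restrict $T$ only through $\gamma_{k+1}>0$, which can hold as soon as $T\ge N-1-k$. Suppose the $\theta_t$ are i.i.d. and uniformly sub-Gaussian after whitening. Then $O(N)$ periods put $\Sigma$ within a factor two of its mean with high probability (Vershynin, 2010, Theorem 5.39). Parts (a) and (b) then hold with population eigenvalues.

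For the lower bounds, we say that an algorithm *solves* a class of models if it returns a maximizer of (2) with probability at least $2/3$ on each of them. It is given $Y,\sigma,\epsilon$ and the $\gamma_j$, and it reads their digits on demand.

**Theorem 2.** *Assume the randomized Exponential Time Hypothesis (ETH). Fix $\epsilon\le1/15$ and any sequence $\omega_N\to\infty$. Consider the models that satisfy Assumptions 1 and 2 with $\|v\|_\infty\le1/\epsilon$ and $T\ge N^2$.*

*(a) Those with $\gamma_3>0$ cannot be solved in time $\mathrm{poly}(N,T)\,2^{c\rho_2N}$. Those with $\rho_2\le\omega_N\log N/N$ cannot be solved in polynomial time.*

*(b) Those with $\gamma_2>0$ cannot be solved in time $\mathrm{poly}(N,T)\,2^{c\rho_1^2N}$. Those with $\rho_1\le\omega_N\sqrt{\log N/N}$ cannot be solved in polynomial time.*

*(c) Those with $\gamma_2>0$ and $\sigma\|\Sigma^\dagger\|_\infty\le C\epsilon^2$ cannot be solved in polynomial time.*

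*(d) Those with $\rho_k\le1/N$, where $k$ is part of the input, cannot be solved in time $\mathrm{poly}(N,T)\,2^{ck}$.*

Since $\rho_k\le\rho_2$ for $k\ge2$, Theorems 1 and 2 match for fixed $k$ and $\epsilon$:

| Balancing directions | Optimal time, up to polynomial factors | Threshold for polynomial time |
|---|---|---|
| $k=1$ | $2^{\Theta(\rho_1^2N)}$ | $\rho_1\asymp\sqrt{\log N/N}$ |
| $k\ge2$ | $2^{\Theta(\rho_kN)}$ | $\rho_k\asymp\log N/N$ |

The next result assumes no model.

**Theorem 3.** *For every $Y$ and every maximizer $y^*$ of (2), Algorithm 2 returns $y^*$ with probability at least $e^{-H-3}$, where*
$$
H=\sum_{i=1}^N\frac{K_{ii}}{|h_i|}.
$$

Lemma 1 gives $H\le N$. For a rank-one matrix with nonzero diagonal, the same sum equals $1$, however uneven the entries are.

## 4 The Simulated Data Model

Lu et al. run simulations with Gaussian loadings and with independent, trending or autoregressive time factors. With such loadings, no balancing experiment exists once $L\ge N-1$. For $L=N-2$ and well-conditioned factors, both $\epsilon$ and $\gamma_2$ are typically of order $1/N$. Their noise condition then requires $\sigma=O(N^{-2})$ at best.

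We show that $H$ is controlled by the observable effective rank $r=\operatorname{tr}K/\|K\|$.

**Theorem 4.** *Let Assumption 1 hold with i.i.d. $\mu_i\sim\mathcal N(0,I_L)$ and arbitrary deterministic $\delta_t,\theta_t$. Let $\alpha\in(0,1)$.*

*(a) For all $N,L,T,\sigma$, the following holds with probability at least $1-\alpha-C/N$ over the data. One run of Algorithm 2 takes time $\mathrm{poly}(N)$ and returns a global optimum with probability at least $(eN/r)^{-Cr/\alpha}$.*

*(b) Suppose the eigenvalues of $\frac1T\sum_t\theta_t\theta_t^\top$ lie in $[1/B,B]$. Then, with probability at least $1-\alpha$,*
$$r\le C_{B,\alpha}\bigl(1+|N-L|+\sqrt{\sigma N}\bigr).$$

Fix $B$ and $\alpha$, repeat Algorithm 2, and keep the best output. This finds the exact optimum

- in polynomial time if $|N-L|=O(1)$ and $\sigma=O(1/N)$;
- in time $e^{O(\sqrt N\log N)}$ if $|N-L|=O(\sqrt N)$ and $\sigma=O(1)$;
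- in time $2^{o(N)}$ if $|N-L|=o(N)$ and $\sigma=o(N)$.

## 5 Conclusion

Efficient synthetic design does not require a unique balancing experiment, but uniqueness changes the tolerable noise from order $\log N/N$ to order $\sqrt{\log N/N}$. For Gaussian loadings, no balancing experiment needs to exist. Two gaps remain. Our upper and lower exponents in $k$ differ by a logarithmic factor, and the exponent in Theorem 4 depends on the failure probability. We have not tested the algorithms numerically.

# Appendix

## A Organization of the Appendix

- Appendix B proves Lemma 1.
- Appendix C analyzes both algorithms for a fixed matrix and then turns to the generative models. It proves Theorems 1, 3 and 4.
- Appendix D proves Theorem 2.

## B Equivalence to Phase Synchronization

Cauchy–Schwarz on $\mathbf 1^\perp$ gives
$$
(x^\top W)^2\le(x^\top Kx)(W^\top QW)\qquad(x\in\mathbb R^N,\ W\perp\mathbf 1). \tag{4}
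$$

*Proof of Lemma 1.* The sign vector $y^*-2y^*_S$ has value
$$\mathrm{OPT}-4\sum_{i\in S}y_i^*h_i+4(y_S^*)^\top Ky_S^*,$$
which is at most $\mathrm{OPT}$. Taking $S=\{i\}$ gives $y_i^*h_i\ge K_{ii}>0$. General $S$ then gives (3).

By (4) with $x=\operatorname{sgn}(W)$, every feasible $W$ satisfies $W^\top QW\ge4/\mathrm{OPT}$. Since $h\perp\mathbf 1$ and $\|h\|_1=h^\top Qh=\mathrm{OPT}$, the vector $2h/\mathrm{OPT}$ is feasible and attains this bound. ∎

## C Optimization Theory

### C.1 Preliminaries

We use three standard facts; see Vershynin (2010) for the first two.

- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- For $p\le q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt q$. Each side fails with probability at most $e^{-t^2/2}$.
- By Chernoff's bound, $\mathbb P(\chi_T^2>2T)\le(2/e)^{T/2}\le e^{-T/7}$.

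**Lemma 2.** *Let Assumption 1 hold with $T\ge N$. Let $\Pi$ be a fixed orthogonal projector with $\Pi\mathbf 1=0$ and $\Pi M=M$. Put $A=\Sigma+2\sigma\Pi$, and let $a$ be its smallest eigenvalue on the range of $\Pi$. With probability at least $1-Ce^{-cN}$,*
$$(1-\Delta)A\preceq\Pi Q\Pi\preceq(1+\Delta)A,\qquad\Delta=C\sqrt{\sigma N/(aT)}.$$

*Proof.* We have
$$\Pi Q\Pi-A=\tfrac1T(ME^\top\Pi+\Pi EM^\top)+\bigl(\tfrac1T\Pi EE^\top\Pi-\sigma\Pi\bigr).$$
With the stated probability, the last bracket has norm at most $C\sigma\sqrt{N/T}$, and the projection of $E^\top$ onto the row space of $M$ has norm at most $3\sqrt{\sigma N}$. Conjugate by $(A^\dagger)^{1/2}$, and use $\|(A^\dagger)^{1/2}M\|\le\sqrt T$ and $a\ge2\sigma$. ∎

### C.2 The Branching Power Method

**Lemma 3.** *Suppose that $S=\{i:|h_i|\le12\lambda\}$ has at most $m$ elements. Then Algorithm 1 returns a global optimum. Its running time is*
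$$O\bigl((3+2\sqrt{kN}\,\|K\|/\lambda)^k\,4^mN^2\log N\bigr).$$

*Proof.* A cubic grid of spacing $\lambda/\sqrt k$ gives the running time. Fix a grid point $f$ with $\|f-K_0y^*\|\le\lambda$.

Let $z$ differ from $y^*$ in $e$ coordinates. Put $g=f+K_1z$ and $\mathcal B(z)=\{i:|g_i-h_i|>6\lambda\}$. Then $\|g-h\|\le\lambda(1+2\sqrt e)$. If $e=0$, the set $\mathcal B(z)$ is empty. Otherwise $\|g-h\|^2\le9\lambda^2e$. In both cases
$$|\mathcal B(z)|\le e/4.$$

After an update in step 1, every wrong coordinate lies in $S\cup\mathcal B(z)$. So step 1 ends with $e_0\le N4^{-\ell}+4m/3\le1+4m/3$ errors.

In step 2, suppose that every frozen unit $i$ receives the symbol $y_i^*$. A unit that is wrong after an update has $|g_i|>6\lambda$ and $g_ih_i<0$, so it lies in $\mathcal B(z)$. The number of errors therefore falls by a factor of at least four in each round. It is zero after $\ell+1$ rounds.

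Each newly frozen unit lies in $S\cup\mathcal B(z)$. The total number of symbols read is thus at most
$$m+e_0\sum_{j\ge1}4^{-j}\le\tfrac{13}9m+\tfrac13<2m+1.$$
Hence one of the enumerated strings produces $y^*$. ∎

### C.3 The Noisy Power Method

*Proof of Theorem 3.* Let $\mathbb P$ be the law of $(x^0,\dots,x^n)$. Let $\mathbb P_*$ be the law of the walk
$$x^{t+1}=x^t+K^{1/2}y^*+\tau g^t,\qquad x^0=0.$$
Under both laws, put $y^t=\operatorname{sgn}(K^{1/2}x^t)$. The chain rule for relative entropy gives
$$
\mathrm{KL}(\mathbb P_*\|\mathbb P)=\frac1{2\tau^2}\sum_{t<n}\mathbb E_*\|K^{1/2}(y^t-y^*)\|^2.
$$
Since $y^0=\mathbf 1$ and $K\mathbf 1=0$, the term $t=0$ contributes $\mathrm{OPT}/(2\tau^2)\le1/2$. For $t\ge1$, inequality (3) gives
$$\|K^{1/2}(y^t-y^*)\|^2\le4\sum_i|h_i|\,\mathbb 1\{y_i^t\ne y_i^*\}.$$

Under $\mathbb P_*$, the coordinate $(K^{1/2}x^t)_i$ has law $\mathcal N(th_i,t\tau^2K_{ii})$. So $\mathbb P_*(y_i^t\ne y_i^*)=\Psi(c_i\sqrt t)$, where $\Psi$ is the standard normal tail and $c_i=|h_i|/(\tau\sqrt{K_{ii}})$. For a standard normal $Z$,
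$$\sum_{t\ge1}\Psi(c_i\sqrt t)\le\int_0^\infty\Psi(c_i\sqrt t)\,dt=\frac{\mathbb EZ_+^2}{c_i^2}=\frac{\tau^2K_{ii}}{2h_i^2}.$$
Summing over $i$ yields $\mathrm{KL}(\mathbb P_*\|\mathbb P)\le H+\frac12$.

Because $|h_i|\ge K_{ii}$, the choice of $n$ gives
$$\mathbb P_*(y^n\ne y^*)\le\sum_i\tfrac12e^{-nK_{ii}/(2\tau^2)}\le\frac1{2N}.$$
Let $p=\mathbb P(y^n=y^*)$. The data processing inequality gives
$$\Bigl(1-\frac1{2N}\Bigr)\log\frac1p-\log2\le H+\frac12.$$
Since $H\le N$, we obtain $\log(1/p)\le(1+1/N)(H+1.2)\le H+3$. ∎

### C.4 Generative Models: Arbitrary Loadings

We prove Theorem 1. Write $\gamma=\gamma_{k+1}$ and $\rho=\rho_k$. If $\rho>10^{-3}$, take $\lambda=1/\sigma$ and $m=N$. Lemma 3 then gives (a) and (b).

Assume from now on that $\rho\le10^{-3}$, so that $\sigma\le\gamma/1000$. Take
$$\lambda=\max\Bigl\{\frac4\gamma,\ \frac{\epsilon^2}{100\sigma N}\Bigr\},$$
with $m=\lfloor288\rho N\rfloor$ in (a) and $m=\lfloor C\rho^2N\rfloor$ in (b). The grid has $(N/\epsilon)^{O(k)}$ points, because $\|K\|\le1/\sigma$.

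Let $\Pi$ project onto the eigenvectors of $\Sigma$ belonging to $\gamma_{k+1},\dots,\gamma_{N-1}$. Its rank is at most $T$. With probability at least $1-2e^{-T/7}$,
$$\|E^\top v\|^2\le2\sigma NT\qquad\text{and}\qquad\|\Pi E\|\le3\sqrt{\sigma T}.$$
We work on this event. Since $Y^\top v=E^\top v$, it implies
$$
v^\top Qv\le3\sigma N,\qquad \Pi Q\Pi\succeq(\sqrt\gamma-3\sqrt\sigma)^2\,\Pi\succeq\tfrac\gamma4\Pi. \tag{5}
$$
By the Courant–Fischer theorem, the $(k+1)$-st largest eigenvalue of $K$ is at most $4/\gamma\le\lambda$. It remains to bound the size of $S=\{i:|h_i|\le12\lambda\}$.

*Proof of (a).* Split $S$ into $S_+$ and $S_-$ according to the sign of $y_i^*v_i$. By (3), (4) and (5),
$$
12\lambda|S_\pm|\ \ge\ (y^*_{S_\pm})^\top Ky^*_{S_\pm}\ \ge\ \frac{(v^\top y^*_{S_\pm})^2}{v^\top Qv}\ \ge\ \frac{\epsilon^2|S_\pm|^2}{3\sigma N}.
$$
Hence $|S|\le72\lambda\sigma N/\epsilon^2=\max\{288\rho N,\,0.72\}$. Since $|S|$ is an integer, $|S|\le m$, and Lemma 3 applies. ∎

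*Proof of (b).* Here $\mathbf 1^\perp$ is the orthogonal sum of $\mathbb Rv$ and the range of $\Pi$, and $T\ge N-2$. Put
$$R=(\Pi Q\Pi)^\dagger,\qquad\xi=RQv,\qquad\hat v=v-\xi,\qquad q=\hat v^\top Q\hat v.$$
The vector $\hat v$ is $Q$-orthogonal to the range of $\Pi$. Therefore $q\le v^\top Qv\le3\sigma N$ and
$$
K=\hat v\hat v^\top/q+R,\qquad\|R\|\le4/\gamma. \tag{6}
$$
Thus $h=a\hat v+Ry^*$, where $a=\hat v^\top y^*/q$. Applying (4) to $\operatorname{sgn}(v)$ and $v$ gives
$$\frac{\epsilon^2N}{3\sigma}\le\mathrm{OPT}=a^2q+(y^*)^\top Ry^*\le3\sigma Na^2+\frac{4\rho\epsilon^2N}{\sigma}.$$
It follows that $|a|\ge\epsilon/(5\sigma)$.

Call a unit $i$ *good* if $|\xi_i|\le\epsilon/2$ and $|(Ry^*)_i|\le\epsilon^2/(20\sigma)$. For a good unit, $h_i$ has the sign of $av_i$ and $|h_i|\ge\epsilon^2/(20\sigma)>12\lambda$. So $S$ contains no good unit.

Since $\|Ry^*\|^2\le16N/\gamma^2$, at most $6400\rho^2N$ units violate the second condition.

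For the first condition, note that $\xi=\frac1TR(\Pi Y)E^\top v$. The vector $E^\top v\sim\mathcal N(0,\sigma NI)$ is independent of $\Pi E$. Given $\Pi E$ with $\|\Pi E\|\le3\sqrt{\sigma T}$, the vector $\xi$ is therefore centered Gaussian, with covariance at most
$$\frac{\sigma N}{T}R\preceq s^2I,\qquad s^2=\frac{4\rho\epsilon^2N}{T}.$$
We have $\mathbb E\|\xi\|_4\le(3N)^{1/4}s$. Gaussian concentration then gives
$$\|\xi\|_4\le3N^{1/4}s \tag{7}$$
with probability at least $1-e^{-\sqrt N/2}$. On this event, at most $C\rho^2N(N/T)^2\le9C\rho^2N$ units violate the first condition. Lemma 3 finishes the proof. ∎

*Proof of (c).* Since $1/\gamma\le\|\Sigma^\dagger\|_\infty$, we have $\rho\le c$. We take $c$ small. With $T\ge N^2$, inequality (7) gives $\|\xi\|_\infty\le\epsilon/2$.

Lemma 2 applies with $\Delta\le1/(2\sqrt N)$, so $\|R-A^\dagger\|\le1/(\gamma\sqrt N)$. Using the series $A^\dagger=\sum_{j\ge0}(-2\sigma)^j(\Sigma^\dagger)^{j+1}$, we get
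$$\|R\|_\infty\le\|A^\dagger\|_\infty+1/\gamma\le3\|\Sigma^\dagger\|_\infty\le3c\epsilon^2/\sigma.$$
So all units are good for every maximizer $y^*$, and $y^*=\pm\operatorname{sgn}(v)$.

By (4) and (5), $\|K\|\ge1/(3\sigma)$. By (6), the leading eigenvector of $K$ is proportional to $(I-R/\|K\|)^{-1}\hat v$. In each coordinate, this vector differs from $\hat v$ by at most
$$18c\epsilon^2\|\hat v\|_\infty\le36c\epsilon<\epsilon/2.$$
It therefore has the signs of $v$. ∎

### C.5 Generative Models: Gaussian Loadings

The idea is that rotating a few coordinates does not change the law of $K$, while it would raise the optimum on average if many optimal weights were small.

*Proof of Theorem 4(a).* The law of $K$ is invariant under conjugation by orthogonal matrices that fix $\mathbf 1$. Both $H$ and the number of iterations are invariant under scaling $K$. So we condition on the spectrum and assume $\|K\|=1$ and $\operatorname{tr}K=r$. The eigenvectors $u_j$ then form a uniformly random orthonormal basis of $\mathbf 1^\perp$, with $u_1$ the leading one.

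*Step 1: basic estimates.* Let $y^*$ be the lexicographically first maximizer, and put
$$\Phi=\Phi(K)=\sqrt{\mathrm{OPT}}=\max_{\|x\|\le1}\|K^{1/2}x\|_1,\qquad w=h/\Phi.$$
Then $w\perp\mathbf 1$, $\|w\|_1=\Phi$, and $w=K^{1/2}x$ for a unit vector $x$. Hence $\|w\|\le1$, and $\Phi(UKU^\top)\ge\|Uw\|_1$ for every orthogonal $U$.

We have $\Phi\ge\|u_1\|_1$, and $u_1$ has the law of $Pg/\|Pg\|$ for a standard Gaussian $g$. So the event $\mathcal G=\{\Phi\ge\sqrt N/2\}$ has probability at least $1-C/N$.

Also $K_{ii}\ge u_1(i)^2$ and $\mathbb P(|u_1(i)|\le N^{-5/2})\le C/N^2$. Algorithm 2 therefore makes polynomially many iterations with probability at least $1-C/N$.

Put $\omega_i=K_{ii}+r/N$, so that $\sum_i\omega_i=2r$. Since $\mathbb Eu_j(i)^4\le3/(N-1)^2$, Minkowski's inequality gives $\mathbb E\omega_i^2\le Cr^2/N^2$. Thus $\mathbb E\|\omega\|\le Cr/\sqrt N$.

*Step 2: rotating three units.* Fix $s\in(0,1]$ and an ordered triple $\mathcal I=(i,j,l)$ of distinct units. Let $P_{\mathcal I}$ project onto the zero-sum vectors supported on $\mathcal I$. Define $\Omega$ by $(\Omega x)_i=(x_j-x_l)/\sqrt3$, cyclically on $\mathcal I$, and by zero outside $\mathcal I$. The matrices
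$$U_\pm=I\pm s\Omega-\bigl(1-\sqrt{1-s^2}\bigr)P_{\mathcal I}$$
are rotations of these three coordinates that fix $\mathbf 1$.

We use $|a+b|+|a-b|=2|a|+2(|b|-|a|)_+$ and $\|P_{\mathcal I}w\|_1\le2\|w_{\mathcal I}\|_1$. These give
$$
\frac{\Phi(U_+KU_+^\top)+\Phi(U_-KU_-^\top)}2-\Phi\ \ge\ \Bigl(\frac{s|w_j-w_l|}{\sqrt3}-|w_i|\Bigr)_+-2s^2\|w_{\mathcal I}\|_1.
$$
Multiply by $\omega_i+\omega_j+\omega_l$. Both rotations preserve this sum, so the left side then has mean zero. Hence
$$
\mathbb E\,\omega_i\Bigl(\frac{s|w_j-w_l|}{\sqrt3}-|w_i|\Bigr)_+\le2s^2\,\mathbb E(\omega_i+\omega_j+\omega_l)\|w_{\mathcal I}\|_1. \tag{8}
$$

*Step 3: averaging.* Average (8) over $(j,l)$ and sum over $i$. By Cauchy–Schwarz on each of its nine terms, the right side becomes at most $18s^2\,\mathbb E\|\omega\|$.

For the left side, $w\perp\mathbf 1$ implies
$$\sum_{j,l\ne i}|w_j-w_l|\ge\sum_{j\ne i}|(N-1)w_j+w_i|\ge(N-1)(\Phi-2|w_i|).$$
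Suppose $|w_i|\le s\Phi/(8N)$. Then the average of $|w_j-w_l|$ is at least $\Phi/(2N)$. By Jensen's inequality, the average of the positive part in (8) is at least $s\Phi/(8N)$.

On $\mathcal G$, the inequality $|h_i|\le s/32$ implies $|w_i|\le s\Phi/(8N)$, and moreover $s\Phi/(8N)\ge s/(16\sqrt N)$. Setting $t=s/32$, we conclude that
$$
\mathbb E\Bigl[\mathbb 1_{\mathcal G}\sum_i\omega_i\mathbb 1\{|h_i|\le t\}\Bigr]\le Crt \tag{9}
$$
for $t\le1/32$. For larger $t$, (9) follows from $\sum_i\omega_i=2r$.

*Step 4: integrating.* Since $|h_i|\ge K_{ii}$,
$$\frac{K_{ii}}{|h_i|}\le\frac{\omega_i}{\max\{|h_i|,\,r/N\}}\le\omega_i\Bigl(1+\int_{r/N}^1\mathbb 1\{|h_i|\le t\}\frac{dt}{t^2}\Bigr).$$
By (9), $\mathbb E[H\mathbb 1_{\mathcal G}]\le Cr\log(eN/r)$. Markov's inequality and Theorem 3 complete the proof. ∎

*Proof of Theorem 4(b).* Put $d=N-1$, and let $\Theta$ have columns $\theta_t$. In an orthonormal basis of $\mathbf 1^\perp$, the rows of $PY$ are i.i.d. $\mathcal N(0,\Theta^\top\Theta+\sigma I)$. Diagonalizing this covariance shows that $PQP$ has the law of
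$$G\Gamma G^\top+\tfrac\sigma T\tilde G\tilde G^\top+\sigma I.$$
Here $\tilde G$ is a $d\times T$ standard Gaussian matrix, $G$ consists of its first $L$ columns, and $I/B\preceq\Gamma\preceq BI$. Let $q_1\le\dots\le q_d$ be the eigenvalues of this matrix, so that $r=\sum_jq_1/q_j$.

Let $s_0$ be the smallest eigenvalue of $GG^\top$, with unit eigenvector $u$ chosen as a function of $G$. If $L<d$, then $s_0=0$. For $L\ge d$ we use the following result of Wei (2017): for $t>1$, the $l$-th smallest singular value of an $L\times L$ standard Gaussian matrix exceeds $Ctl/\sqrt L$ with probability at most $e^{-ctl}$. Completing $G$ to a square matrix and using interlacing gives $s_0\le C_\alpha(L-d+1)^2/d$ with probability at least $1-\alpha/3$.

In both cases $\mathbb E\|\tilde G^\top u\|^2=\mathbb Es_0+T-L\le T$. Testing with $u$ therefore shows that, with probability at least $1-2\alpha/3$,
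$$q_1\le\bar q:=C_{B,\alpha}\bigl(\sigma+(1+|N-L|)^2/N\bigr).$$
Put $s=B\bar q$, $Z=(GG^\top+sI)^{-1}$ and $X=s\operatorname{tr}Z$. On the last event,
$$r\le\sum_j\frac{2\bar q}{q_j+\bar q}\le2X.$$

Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(G^\top ZG)=\mathbb E\bigl[L\operatorname{tr}Z-\operatorname{tr}Z\cdot\operatorname{tr}(G^\top ZG)-\operatorname{tr}(G^\top Z^2G)\bigr].$$
Here $\operatorname{tr}(G^\top ZG)=d-X$ and $\operatorname{tr}(G^\top Z^2G)\le\operatorname{tr}Z$. Hence $\mathbb EX^2\le sd+(N-L)\,\mathbb EX$, which implies
$$\mathbb EX\le(N-L)_++\sqrt{sd}.$$
Markov's inequality finishes the proof. ∎

## D Lower Bounds

We use a standard consequence of the sparsification lemma (Impagliazzo et al., 2001). Under randomized ETH there is $c_0>0$ such that no bounded-error algorithm computes the maximum cut of $m$-vertex graphs in time $O(2^{c_0m})$.

### D.1 Two Quadratic Forms

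Let a graph on a vertex set $V$ of size $m$ have Laplacian $\mathcal L$. Let $\mathcal L_0$ be the Laplacian of the complete graph on $V$. Both have norm at most $m$. For a sign vector $x$, put $p=\sum_{i\in V}x_i$. Then $x^\top\mathcal L_0x=m^2-p^2$ and $x^\top\mathcal Lx=4\operatorname{cut}(x)$.

Put $\kappa=\lfloor1/(9\epsilon^2)\rfloor\ge25$. Let $n_0\ge10^4m$ be any multiple of $2\kappa$. Add index sets $V_1$ and $V_2$ of sizes $n_0-m$ and $n_0/\kappa$, and extend both Laplacians by zero. There are $n=n_0(1+1/\kappa)$ indices in total. Put $U=2n_0-m$.

**Lemma 4.** *For $k=1,2$ there is an explicit positive semidefinite $n\times n$ matrix $F_k$ with the following properties.*

1. *The maximum of $x^\top F_kx$ over sign vectors equals an explicit constant plus four times the maximum cut.*
2. *The largest eigenvalue $\Lambda$ lies in $[\kappa n_0,\kappa n]$ and has multiplicity $k$. All other eigenvalues are at most $\eta_k\Lambda$, where $\eta_1=12\sqrt{m/n_0}/\kappa$ and $\eta_2=2m/(\kappa n_0)$.*
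3. *The leading eigenspace contains a vector of squared norm $n$ with all entries in $[\epsilon,1/\epsilon]$.*

*Proof.* In each case we define a nonnegative vector $a$ and a vector $b\perp a$, both constant on $V$. To prove property 1, take a sign vector $x$ with $a^\top x\ge0$, which loses no generality. Let $x'$ agree with $x$ on $V$ and equal $1$ elsewhere, and put $d=a^\top(x'-x)\ge0$. We show that replacing $x$ by $x'$ does not decrease the objective.

*Case $k=1$.* Put $\beta=\sqrt{n_0/m}\ge100$ and $\beta'=(n_0-m-\beta m)/n_0\in(0,1)$. On $(V,V_1,V_2)$, let $a$ take the values $(1,1,\kappa)$ and let $b$ take the values $(-\beta,1,-\beta')$. Then
$$a\perp b,\qquad\|a\|^2=\kappa n,\qquad\|b\|^2\le3n_0,\qquad\|b\|_1\le2n_0.$$
Put $U'=n_0-m-\beta'n_0/\kappa\ge n_0/2$ and $\vartheta=U/(\beta U')\le4/\beta$. Define
$$F_1=aa^\top+\vartheta bb^\top+(1+\vartheta\beta^2)\mathcal L_0+\mathcal L.$$
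The eigenvalues other than $\Lambda=\kappa n$ are at most $\max\{12n_0/\beta,\ 2m+4\beta m\}=12\sqrt{mn_0}$. The vector $a/\sqrt\kappa$ gives property 3.

Replacing $x$ by $x'$ raises $(a^\top x)^2$ by at least $d\,a^\top x'\ge dn_0$. Since $|b^\top(x'-x)|\le d$, it lowers $\vartheta(b^\top x)^2$ by at most $2\vartheta d\|b\|_1\le dn_0$. The value at $x'$ is
$$(U+p)^2+\vartheta(U'-\beta p)^2+(1+\vartheta\beta^2)(m^2-p^2)+4\operatorname{cut}(x),$$
and all terms in $p$ cancel.

*Case $k=2$.* Let $a$ take the values $(0,1,\kappa)$. Let $b$ equal $1$ on $V$, $0$ on $V_1$, and $\pm\beta$ on the two halves of $V_2$, where now $\beta^2=\kappa^2+\kappa(1-2m/n_0)$. Then $a\perp b$, $\|a\|=\|b\|$ and $\beta\le1.1\kappa$. Define
$$F_2=aa^\top+bb^\top+\mathcal L_0+\mathcal L.$$
The eigenvalue $\Lambda=\|a\|^2$ is double, and the others are at most $2m$. The vector $a+b/2$ has entries in $[1/2,\,1.55\kappa]$ and mean square in $[1.2\kappa,\,1.25\kappa]$. Rescaling it gives property 3.

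Replacing $x$ by $x'$ raises $(a^\top x)^2$ by at least $dU$. It lowers $(b^\top x)^2$ by at most
$$|b^\top(x-x')|\,|b^\top(x+x')|\le1.1d\,(2m+1.1n_0)\le dU.$$
The value at $x'$ is $U^2+m^2+4\operatorname{cut}(x)$. ∎

### D.2 Embedding in a Factor Model

*Proof of Theorem 2.* Put $N=2n$, $\zeta=N^{-4}$, $\sigma=1/2$ and $T=N^9$. Let $J:\mathbb R^n\to\mathbf 1^\perp$ be the isometry $Jx=(x,-x)/\sqrt2$. Define
$$\bar K=(1-\zeta)JF_kJ^\top/\Lambda+\zeta P,\qquad\Sigma=\bar K^\dagger-P\succeq0.$$
Take the loadings to be the rows of $\Sigma^{1/2}$. Let $\delta_t=0$, and let $\theta_t$ cycle through the standard basis vectors multiplied by $\sqrt N$. Then $MM^\top/T=\Sigma$.

*Parameters of the model.* The kernel of $\Sigma$ in $\mathbf 1^\perp$ is the image under $J$ of the leading eigenspace of $F_k$. So Assumption 2 holds with $\|v\|_\infty\le1/\epsilon$.

Since $\zeta\le\eta_k\le1/4$, we have $\gamma_{k+1}\ge1/(2\eta_k)-1\ge1/(4\eta_k)$. Together with $\epsilon^{-2}\le18\kappa$, this gives
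$$
\rho_1\le C\sqrt{m/N}\quad\text{for }F_1,\qquad\rho_2\le Cm/N\quad\text{for }F_2. \tag{10}
$$

The matrix $F_2$ has rank at most $m+1$. In its model, therefore, $\gamma_{m+2}=N^4-1$ and $\rho_{m+1}\le1/N$.

For $F_1$, put $\bar R=\bar K-Jaa^\top J^\top/\Lambda$. We have
$$\|F_1-aa^\top\|_\infty\le\vartheta\beta\|b\|_1+2(2+\vartheta\beta^2)m\le9n_0.$$
So $\|\bar R\|_\infty\le9/\kappa+\zeta\sqrt N\le10/\kappa\le2/5$. Since $\Sigma^\dagger=\bar R(I-\bar R)^{-1}$, it follows that $\sigma\|\Sigma^\dagger\|_\infty\le C\epsilon^2$.

*Recovering the cut.* Lemma 2 with $\Pi=P$ has $A=\bar K^\dagger\succeq P$. It gives $\|K-\bar K\|\le CN^{-4}$ with probability at least $1-Ce^{-cN}$.

For a sign vector $y=(y^+,y^-)$, put $x=(y^+-y^-)/2\in\{0,\pm1\}^n$. Then
$$y^\top Ky=2x^\top F_kx/\Lambda+O(N^{-3}).$$
By convexity, the maximum over such $x$ is attained at a sign vector. Since $\Lambda\le N^2$, the number $\Lambda\,\mathrm{OPT}/2$ is within $O(1/N)$ of the maximum in Lemma 4. For large $N$, an optimal assignment therefore determines the maximum cut. The reduction can generate the digits of the data with polynomial overhead.

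*Conclusion.* First take $n_0$ as small as allowed, so that $N=O(m)$ for fixed $\epsilon$. If $c$ is small enough, each exponential running time in (a), (b) and (d) would compute maximum cuts in time $O(2^{c_0m})$. So would a polynomial running time in (c).

For the two threshold statements, take $N\asymp2^{\alpha m}$ with a small constant $\alpha>0$. By (10), the models lie in the stated classes for all large $m$. A polynomial-time algorithm would compute maximum cuts in time $2^{O(\alpha m)}$. For small enough $\alpha$, this contradicts randomized ETH. ∎
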